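# A Quadratic Gap Between Local Modeling and Partitioning in Planar Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the line-of-sight distance, the Metric-$E^3$ algorithm of Kakade, Kearns and Langford explores a maze in a number of actions proportional to $N$, the largest number of mutually hidden points. We ask whether the same bound can be obtained by counting visits to *cells*, which are arbitrary sets whose points all see one another. It cannot. For arbitrarily large $N$, we construct a polygon with triangular holes that needs at least $N^2/10^4$ cells. In geometric terms, the chromatic number of the invisibility graph of a closed planar set can be quadratic in its clique number. Earlier quadratic examples concerned only convex cells. The exponent 2 is best possible for polygonal mazes.

## 1 Introduction, Motivation, and Background

Kakade, Kearns and Langford [1] extended the $E^3$ algorithm [2] to state spaces in which nearby experience yields an accurate local model. An unusual feature of their analysis is that it does without the triangle inequality. Their motivating example is a planar maze, where two states are close when there is a line of sight between them. In exchange for this generality, the algorithm keeps its past experience and searches it to decide whether a state is known.

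Much later work on continuous state spaces instead divides the space into regions of small diameter, fixed or adaptive, and keeps statistics for each region [3, 4]. With the triangle inequality this costs only a factor of two in resolution. It is natural to hope that the guarantee of [1] could be obtained in this simpler way for mazes too. That would require a maze with at most $N$ mutually hidden points to split into about $N$ cells of mutually visible points. Let $K$ be the least number of such cells.

The same two quantities appear in learning with feedback graphs, as the independence number and the clique partition number [5, 6]. For abstract graphs their ratio is unbounded [7]. It is also unbounded for line of sight in four dimensions [8], and in planar sets with one-point holes [9]. None of these examples is a maze with walls of positive thickness.

For closed planar sets, earlier work concerns covers by *convex* sets. Perles and Shelah [10] showed that $N^6$ convex sets suffice. Matoušek and Valtr [11] improved this to $18N^3$ and gave examples needing $\Omega(N^2)$. Such examples give no lower bound on $K$, because a cell may be disconnected and may surround holes. In polygons without holes, $K$ can exceed $N$ [12] but is $O(N)$ [13]. We have found no earlier superlinear lower bound on $K$ for closed planar sets.

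Our main result is a family of polygonal mazes with $K\ge N^2/10^4$. Each contains $\Omega(N^2)$ points of which no cell holds more than 43, so overlapping, randomized or adaptive cells do not help. We give an MDP on each of these mazes in which counting visits per cell squares the dependence of Metric-$E^3$ on $N$. To confirm that the construction is optimal up to a constant, we also include a short proof that $K=O(N^2)$ for polygonal mazes.

The construction borrows several ideas. Shallow changes to the boundary of a convex body are used to control visibility in [9]. Realizing a graph by obstructing its non-edges is the subject of [14]. Letting arithmetically placed points share obstacles is familiar from [15, 16]. The difficulty here is that obstacles create hiding places of their own. We use up to order $N^2$ of them, and must bound the hidden sets of the entire maze.

## 2 Definitions and Assumptions

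A *maze* $W$ is a compact connected planar region bounded by finitely many disjoint simple polygons. Two points *see* each other if the segment between them lies in $W$. As in [1], $d_{\rm sight}$ is $0$ for such pairs and $\infty$ for all others, regardless of the actions.

A set is *hidden* if no two of its points see each other. Let $N(W)$ be the largest size of a hidden set. A *cell* is any subset of $W$ in which every two points see each other. Let $K(W)$ be the least number of cells covering $W$. A cell contains at most one point of a hidden set, so $N(W)\le K(W)$.

We use the assumptions of [1] with exact local models.

**Local Modeling.** From $m$ observed transitions at distance $0$ from a state-action pair, a given algorithm can simulate that pair exactly. The pair is then called *known*.

**Planning.** A given algorithm finds a near-optimal $T$-step policy from a generative model.

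Metric-$E^3$ plans in an exploration MDP, where transitions to unknown states lead to an absorbing state. That state has reward 1 and all others have reward 0. The algorithm halts at a known state once its exploration policy has average $T$-step reward at most $\epsilon$. For $\delta\le 1/2$, Theorem 4.1 of [1] shows that under $d_{\rm sight}$ this happens within

$$O\!\left(\frac{m\,N(W)\,T}{\epsilon}\ln\frac1\delta\right) \tag{1}$$

actions, with probability $1-\delta$. (The general theorem is stated for largest minimal covers. Its proof counts only pairwise distant sets, and the maze example of [1] uses $N(W)$.)

A partition $\mathcal P$ of $W$ into cells defines a distance $d_{\mathcal P}$, equal to $0$ within a cell and $\infty$ across cells. Local modeling for $d_{\rm sight}$ implies local modeling for $d_{\mathcal P}$. Running Metric-$E^3$ with $d_{\mathcal P}$ amounts to counting visits per cell.

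### 2.1 An Example

Take a convex room with $n$ walls, and cut $n$ very shallow triangular notches near the middle of each wall. The tips of the notches on one wall are hidden from each other, while notches on different walls see each other completely. There are $n^2$ notches, yet $N\le n+1$.

Here $K\le n+1$ as well, since the $j$-th notches of all the walls form one cell. To force $K$ up to order $n^2$, we must cut most lines of sight between notches without creating a large hidden set.

We do this with a slatted screen in front of each wall. The screens are nearly flat and face one another, so their hiding places do not add up from wall to wall. This allows $O(n)$ slats per screen. Many more lines of sight than that cross each screen, so we position the notches to make the lines share openings.

## 3 The Screened Maze

Write $[t]=\{1,\dots,t\}$. Let $r$ be a large integer, and put

$$\ell=r^6,\qquad k=r\ell=r^7,\qquad n=k^2=r^{14}.$$

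We first describe the graph $H$ of sight lines to be kept. A *bay* is a pair $A=(i,j)\in[k]^2$, and bays are ordered lexicographically. The vertices of $H$, called *posts*, are the pairs $(A,a)$ with $a\in[k]$. The posts of a bay are divided into $r$ *bands* of $\ell$ consecutive posts, with $(A,a)$ in band $\lceil a/\ell\rceil$.

For a post $(A,a)$ with $A=(i,j)$ and an earlier bay $B=(i',j')$, define

$$\operatorname{key}(A,a,B)=\begin{cases}(\text{far},\,A,\,i',\,a-j') & \text{if } i'<i,\\ (\text{near},\,A,\,j',\,a) & \text{if } i'=i.\end{cases}$$

Give each key an independent uniform label in $[r]$. Join $(A,a)$ to $(B,b)$ exactly when the label of $\operatorname{key}(A,a,B)$ is $\lceil b/\ell\rceil$. Thus each post is joined to one whole band of each earlier bay. There are no edges within a bay.

The geometry uses positive integers $P_1,\dots,P_k$ with $P_{i+1}\ge P_i+2k$, and a small $\tau>0$. Section 4 fixes the labels first, then the $P_i$, and finally $\tau$. Set

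$$\lambda=\frac1{2k},\qquad \eta=\lambda^2,\qquad \sigma_i=\frac{\eta}{P_i^2}.$$

Bay $A=(i,j)$ sits on the parabola $y=x^2$ at abscissa $p_A=P_i+j$. Its *local coordinates* are

$$X=x-p_A,\qquad Y=y-2p_Ax+p_A^2 .$$

This change of coordinates is affine. It takes the parabola to $Y=X^2$ and the tangent at the bay to $Y=0$.

**Construction of $W_r$**

1. **Room.** Let $\Omega$ be the convex polygon given by
$$0\le x\le P_k+k+1,\qquad \max_A\,(2p_Ax-p_A^2)\le y\le (P_k+k+2)^2 .$$
The $p_A$ are distinct integers, so the boundary of $\Omega$ contains the *wall* $\{Y=0,\ |X|\le 1/2\}$ of each bay.

2. **Posts.** For $A=(i,j)$, place $(A,a)$ on its wall at $X=a\sigma_i$.

3. **Screens.** The *screen* of $A$ is the chord $\{Y=\eta,\ |X|\le\lambda\}$ of the parabola. The segment from a post of $A$ to a post of an earlier bay meets the line $Y=\eta$ in a point, called a *crossing* of $A$. The crossing is *clear* if the posts are adjacent in $H$, and *blocked* otherwise.

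4. **Slats.** On each screen choose at most $3n$ disjoint closed intervals within $-\lambda<X<0$. These *slats* must contain every blocked crossing in their interiors, and no clear crossing. Lemma 4.5 shows that this is possible.

5. **Holes.** Let $q(X)=\eta+\tau(\eta-X^2)$. For each slat $[c,d]$, remove the open triangle whose vertices lie on the graph of $q$ at $X=c,\ (c+d)/2,\ d$.

6. **Notches.** For each post, attach $k$ closed triangles to the underside of the wall, within distance $\tau$ of the post. Their bases lie on the wall and are pairwise disjoint. Their other sides have local slopes $\pm\tau$. The vertex below the wall is the *tip* of the notch.

For small $\tau$, the result is a maze with at most $3n^2$ triangular holes and exactly $nk\cdot k=n^2$ tips.

## 4 Screened Maze Analysis

We begin with the main theorems. In them, $r$ is sufficiently large, $n=r^{14}$, and the free choices in $W_r$ are made as in the lemmas below.

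**Theorem 4.1** *(Quadratic Gap) The maze $W_r$ satisfies $n\le N(W_r)\le 15n+2$, and no cell contains more than 43 of its $n^2$ tips. In particular,*
$$K(W_r)\ \ge\ n^2/43\ \ge\ N(W_r)^2/10^4 .$$

The next theorem gives the consequences for exploration. Part (b) should be compared with (1).

**Theorem 4.2** *(Cost of Partitioning) Let $N=N(W_r)$.*

*(a) Let $\rho$ be a symmetric distance on $W_r$ that obeys the triangle inequality, and suppose that points at distance at most $\alpha$ always see each other. Then every $\alpha/2$-cover under $\rho$ has at least $N^2/10^4$ points.*

*(b) Let $m\ge1$, $T\ge2$ and $0<\epsilon\le1/12$. There is an MDP on $W_r$, satisfying local modeling for $d_{\rm sight}$, with the following property. For every partition $\mathcal P$ into cells, Metric-$E^3$ with distance $d_{\mathcal P}$ takes $\Omega(mN^2T/\epsilon)$ actions in expectation.*

No maze has a gap of larger order.

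**Theorem 4.3** *(Optimality) Every maze $W$ satisfies $K(W)\le 40N(W)^2$.*

The proofs rest on five lemmas. The first shows that the shared labels leave enough randomness in $H$.

**Lemma 4.4** *(Sight Graph) For large $r$, the labels can be chosen so that $H$ has no clique of size 44 and no independent set of size more than $4k$.*

**Proof.** Keys belonging to different bays $A$ are distinct. For fixed $A$, the key is injective in $B$ when $a$ is fixed, and injective in $a$ when $B$ is fixed. So among posts lying in distinct bays, the edges appear independently, each with probability $1/r$.

There are $r^{21}$ posts, and a clique has at most one in each bay. The expected number of cliques of size 44 is therefore at most
$$r^{21\cdot44-\binom{44}{2}}=r^{-22}.$$

Let $L=\lceil r\ln^2r\rceil$. The probability that some independent set meets $L$ bays is at most
$$r^{21L}\exp\!\big(-L(L-1)/(2r)\big)=o(1).$$

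Next fix a band of a bay $A$, and a set $\Sigma$ of at most $L$ bands from earlier bays. Let $Z$ count the posts of the fixed band that have no neighbor in any band of $\Sigma$. If $s_B$ bands of $\Sigma$ lie in bay $B$, then
$$\mathbb E Z=\ell\prod_B(1-s_B/r)\le \ell e^{-|\Sigma|/r}.$$

The variable $Z$ depends on the labels of $\operatorname{key}(A,a,B)$ for at most $\ell L$ pairs $(a,B)$. Let $c_\kappa$ be the number of these pairs with key $\kappa$. Changing the label of $\kappa$ changes $Z$ by at most $c_\kappa$. Injectivity in $a$ gives $c_\kappa\le L$, so $\sum c_\kappa^2\le \ell L^2$. The bounded differences inequality [17] states that $\Pr(Z\ge \mathbb EZ+t)\le\exp(-2t^2/\sum c_\kappa^2)$. Hence
$$\Pr\big(Z\ge \mathbb EZ+\ell/L\big)\le \exp(-2\ell/L^4)=\exp\!\big(-\Omega(r^2/\ln^8r)\big).$$

There are at most $(nr+1)^{L+1}=\exp(O(r\ln^3r))$ choices of the band and $\Sigma$. We may therefore fix labels for which none of the bad events above occurs. Then for $\Sigma$ of *any* size,
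$$Z\le \ell\big(e^{-|\Sigma|/r}+2/L\big). \tag{2}$$
For $|\Sigma|>L$, this follows by passing to a subset of size $L$ and using $e^{-L/r}\le 1/L$.

Now let $I$ be an independent set. It meets fewer than $L$ bays, and hence at most $rL$ bands. List these bands in order of their bays. At least $t-r$ of them lie in bays strictly earlier than that of the $t$-th. A post adjacent to one member of an earlier band is adjacent to all its members. So the posts of $I$ in the $t$-th band have no neighbor in any of those earlier bands. By (2),
$$|I|\le \ell\sum_{t\ge1}e^{-\max(t-r,0)/r}+rL\cdot\frac{2\ell}{L}\le 2r\ell+2r\ell=4k.\qquad\blacksquare$$

The next lemma explains the definition of the keys: one opening in a screen serves all the edges that share a key.

**Lemma 4.5** *(Shared Openings) The $P_i$ can be chosen so that Step 4 can be carried out at every bay.*

**Proof.** Suppose $P_1,\dots,P_{i-1}$ are fixed. Write $P=P_i$ and $\sigma=\eta/P^2$, and let $P\to\infty$. Implied constants may depend on $k$ and on the earlier choices.

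Consider the crossing of $A=(i,j)$ determined by $(A,a)$ and $(B,b)$, where $B=(i',j')<A$. Put
$$\zeta=b\sigma_{i'},\qquad z=P_{i'}+j'+\zeta,\qquad D=P+j-z .$$
In the local coordinates of $A$, the two posts are $(a\sigma,0)$ and $(-D,\,D^2-\zeta^2)$. The crossing is therefore at
$$X=a\sigma-\eta\,\frac{D+a\sigma}{D^2-\zeta^2}. \tag{3}$$

*Far crossings, $i'<i$.* Here $z$ and $\zeta$ are fixed. The fraction in (3) equals $1/P+(z-j)/P^2+O(P^{-3})$, so
$$X/\sigma+P-j=(a-j'-P_{i'})-b\sigma_{i'}+O(1/P). \tag{4}$$
We have $|a-j'|<k$, and the $P_{i'}$ are at least $2k$ apart. So the integer $a-j'-P_{i'}$ determines the key, and is determined by it. Also $0<b\sigma_{i'}<1$. For large $P$, the far crossings are thus sorted first by key and then by $b$.

*Near crossings, $i'=i$.* Put $\Delta=j-j'\in[k-1]$. Now (3) gives
$$X=a\sigma-\eta\,\frac{\Delta+(a-b)\sigma}{\Delta^2-2\Delta b\sigma}=-\frac\eta\Delta+\sigma\left(a-\frac{\eta(a+b)}{\Delta^2}\right)+O(\sigma^2). \tag{5}$$
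Since $0<\eta(a+b)/\Delta^2<1$, for large $P$ these crossings are sorted by $\Delta$, then by $a$, then by $b$. The pairs $(\Delta,a)$ correspond exactly to the near keys.

By (4), the far crossings are negative and tend to $0$. By (5), the near crossings tend to points of $[-\eta,-\eta/k]$. For large $P$ the two kinds do not interleave, and all lie in $(-\lambda,0)$. Fix a $P$ that works for every $j\in[k]$.

Whether a crossing is clear depends only on its key and on $b$. Crossings that differ in either are distinct points. For each key, the clear crossings are those with $b$ in a single band, so they are consecutive along the screen. The bay has at most
$$(k-1)(2k-1)+(k-1)k<3n$$
keys. The blocked crossings therefore form at most $3n$ consecutive stretches. Enclose each stretch in a slightly larger interval. ∎

**Lemma 4.6** *(Realization) The following holds for all small $\tau$. Let $u,v$ be posts in different bays. A point in a notch of $u$ sees a point in a notch of $v$ if and only if $uv$ is an edge of $H$. Distinct tips in the same bay do not see each other.*

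**Proof.** Let $u$ lie in bay $A$ and $v$ in an earlier bay $B$. A post is offset from the center of its own bay by some $\zeta\le1/4$. In the local coordinates of any other bay, it has
$$Y\ge(1-\zeta)^2-\zeta^2\ge 1/2>\eta .$$
So the segment $uv$ misses the screens of all bays other than $A$ and $B$. It meets the line of the screen of $B$ at a point with $X>0$, where there are no slats. By Step 4, it avoids every slat if $uv$ is an edge. Otherwise it crosses the interior of a slat of $A$ transversally.

Let $u',v'$ be points in notches of $u,v$. As $\tau\to0$, the segment $u'v'$ converges to $uv$, uniformly over these choices. Its local slopes at both bays stay bounded away from $0$, while the sides of the notches have slopes $\pm\tau$. It therefore leaves each notch through the base, and lies in $\Omega$ between the two bases. Only a hole can obstruct it.

The holes converge to the slats. If $uv$ is an edge, it has positive distance from the slats, so $u'v'$ misses every hole. If it is not an edge, then $u'v'$ passes from $Y=\eta$ to $Y=\eta+\tau\eta$ while $X$ stays in the interior of one slat. It then goes through the corresponding hole.

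Finally, the segment between two tips of one bay runs strictly below the wall. It leaves the maze beneath a gap between bases. ∎

We must also check that the holes create few new hiding places.

**Lemma 4.7** *(Cheap Screens) For all small $\tau$, the set $W_r\cap\Omega$ is covered by $11n+2$ cells.*

**Proof.** Call $\{|x-p_A|\le\lambda\}$ the *strip* of $A$. The strips are disjoint and contain all the holes. The rest of $\Omega$ is covered by $n+1$ convex subsets of the maze.

In the strip of $A$, let $g_A$ be the piecewise linear interpolant of $q$ at $\pm\lambda$ and at the endpoints of the slats. Let $h_A$ interpolate at the midpoints of the slats as well. The holes of this strip consist exactly of the points strictly between the two graphs. Since $g_A$ is concave, the part of $\Omega$ on or below it is convex. This accounts for $n$ more cells.

The part of $\Omega$ on or above $h_A$ consists of at most $9n+1$ convex *columns*, one over each linear piece of $h_A$. We claim that points in columns of different strips see each other. Given this, the $j$-th columns of all the strips form one cell, and the total is
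$$(n+1)+n+(9n+1)=11n+2 .$$

To prove the claim, return to the coordinates $(x,y)$. Let $\Phi$ be the piecewise linear interpolant of $x^2$ at the ends of the strips. Its graph contains the screens, and its successive slopes strictly increase. Consider a chord of $\Phi$ from the strip of $B$ to the strip of a later bay $A$. There are gaps between the strips, so the slope of the chord lies strictly between the slopes of these two screens. The chord also passes strictly above each intermediate screen. By compactness, these inequalities hold with a uniform margin.

On the strip of any bay $C$, the graph of $h_C$ differs from that of $\Phi$ by $O(\tau)$ in both height and slope. So for small $\tau$, a segment from the graph of $h_B$ to the graph of $h_A$ stays on or above every $h_C$. Raising its endpoints preserves this. Such a segment misses all the holes, and lies in $\Omega$ by convexity. ∎

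The last lemma is needed only for Theorem 4.3. Chain decompositions of the boundary are used in a similar way in [13]. Call a non-vertical edge a *floor* if the maze lies just above it, and a *ceiling* otherwise.

**Lemma 4.8** *(Boundary Chains) Let $W$ be a maze with no vertical edge. Its floors are covered by the graphs of at most $N(W)$ continuous convex functions, and its ceilings by those of at most $N(W)$ continuous concave functions. Each function is defined on a closed interval and has its graph in $W$.*

**Proof.** Take finitely many points in the relative interiors of floors. Two such points on one vertical line do not see each other. Direct each visible pair from left to right. The Gallai–Milgram theorem [18] states that the vertices of a finite digraph with independence number at most $N$ can be partitioned into at most $N$ directed paths. Apply it with $N=N(W)$.

If $u$ sees $v$ to its right, the slope of $uv$ is at least that of the floor at $u$, and at most that of the floor at $v$. So each path is the graph of a convex function, with a Lipschitz constant depending only on $W$.

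Now let the finite set increase to a dense subset of the floors. Pass to a subsequence along which the paths converge in Hausdorff distance. The limits are the required graphs. Ceilings are handled symmetrically. ∎

We can now prove the theorems.

**Proof of 4.1.** Choose the labels by Lemma 4.4, the $P_i$ by Lemma 4.5, and $\tau$ by Lemmas 4.6 and 4.7.

By Lemma 4.7, a hidden set has at most $11n+2$ points in $\Omega$. It has at most one point in each notch, since notches are convex. By Lemma 4.6, the posts whose notches it meets are independent in $H$. There are at most $4k$ such posts, each with $k$ notches. Hence
$$N(W_r)\le 11n+2+4k^2=15n+2 .$$
The $k^2=n$ tips of one bay are hidden, so $N(W_r)\ge n$.

By Lemma 4.6 again, the tips in a cell belong to distinct posts that form a clique of $H$. There are at most 43 of them. The last inequality of the theorem holds for large $n$ because $43\cdot15^2<10^4$. ∎

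**Proof of 4.2.** For (a), the triangle inequality makes every ball of radius $\alpha/2$ a cell, and Theorem 4.1 applies.

For (b), start the agent at a point $s_0$ that is not a tip, and put $p=24\epsilon/T\le1$. From every state, each action leads to a uniformly random tip with probability $p$, and to $s_0$ otherwise. All rewards are zero. A model that samples from this fixed law satisfies local modeling.

Suppose that at least half the tips are unknown. Each step of the exploration MDP is then absorbed with probability at least $p/2$. Absorption within the first $\lfloor T/2\rfloor\ge T/3$ steps yields average reward at least $1/2$. So every policy has exploration value at least
$$\tfrac12\big(1-e^{-pT/6}\big)=\tfrac12\big(1-e^{-4\epsilon}\big)>\epsilon ,$$
and the algorithm does not halt.

Halting therefore requires at least $n^2/86$ known cells. Each of these, apart from the cell of $s_0$, requires $m$ visits to tips. The expected time needed for that many visits is at least
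$$m\left(\frac{n^2}{86}-1\right)\frac{T}{24\epsilon}=\Omega(mN^2T/\epsilon).\qquad\blacksquare$$

**Proof of 4.3.** Rotate $W$ so that no edge is vertical, and put $N=N(W)$. Color the convex functions of Lemma 4.8 red and the concave ones blue. The endpoints of their domains cut the $x$-axis into fewer than $4N$ bounded open *slabs*. For red $f$ and blue $g$, the *comparison* $f(x)\le g(x)$ holds on an interval, so its truth value changes at most twice. Call $x$ *generic* if it is not a slab endpoint, a point of change, or the abscissa of a vertex of $W$.

At each $x$, list the functions defined there by height, with red first on ties. Then reorder each maximal stretch of one color according to a fixed indexing of the functions.

At generic $x$, the functions in one component of the vertical section of $W$ form a consecutive block of the list. The block starts with red and ends with blue. So each stretch lies in one component, and a change of component can occur only where blue is followed by red. Each component is covered by the intervals between neighbors in its block.

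A *run* is a pair of functions together with a maximal subinterval of a slab on which they are neighbors and no comparison involving either one changes. At most $2N$ runs begin at the start of a slab. When comparisons involving $j$ functions change, all the other functions keep their relative order, so at most $3j$ runs begin. There are at most $2N^2$ changes, each involving two functions. The number of runs is therefore at most $8N^2+12N^2=20N^2$.

Consider a run in which $u$ precedes $v$, and in which they share a component at some generic $x$. Let $I$ be the interior of its interval. We cover the region between $u$ and $v$ over $I$ by at most two convex subsets of $W$. Since $W$ is closed, it suffices to check containment at generic $x$.

1. *$u$ is red and $v$ is blue.* They share a component at every generic $x\in I$, and $\{u\le y\le v\}$ is convex.

2. *Both are red.* Again they always share a component. Let $F$ be the affine function equal to $\max(u,v)$ at the ends of $I$. At generic $x$, the top of their component lies on some blue $g$. Comparisons with $u$ and $v$ do not change, so $g\ge\max(u,v)$ throughout $I$. Concavity gives $g\ge F$. Use the sets $\{u\le y\le F\}$ and $\{v\le y\le F\}$. The case of two blue functions is symmetric.

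3. *$u$ is blue and $v$ is red.* The set of functions listed up to and including $u$ is constant on $I$, and its members lie strictly below all the others. The open region between these two families is connected and contains no boundary point of $W$. It meets $W$, so it lies in $W$. Thus $u$ and $v$ share a component at every generic $x\in I$. Let $\bar u\le u$ and $\bar v\ge v$ be their affine interpolants at the ends of $I$. As in case 2, the bottom of the component is at most $\bar u$ and its top is at least $\bar v$. Use the set $\{\bar u\le y\le\bar v\}$.

These at most $40N^2$ convex sets cover $W$ outside finitely many vertical lines. Their closures are cells and cover all of $W$. ∎

## 5 Discussion

The guarantee of Metric-$E^3$ cannot be recovered by counting visits to cells, even in the planar mazes that motivated it. In the worst case, the number of cells is of exactly the order of the square of the hidden set number. Theorem 4.2(b) concerns this rule for declaring states known. It is not a lower bound for all algorithms, as (1) shows.

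The halved radius in Theorem 4.2(a) is necessary. Assigning distance $\alpha$ to distinct visible pairs and $2\alpha$ to hidden pairs satisfies the triangle inequality and changes nothing at radius $\alpha$. The loss appears when the inequality is used to treat all the points of a ball as neighbors of one another.

Our mazes have features of very different sizes, because each $P_i$ is chosen far beyond its predecessors. We do not know whether the full quadratic gap persists when the vertices lie on a grid of size polynomial in $N$. We have not tried to optimize the constants.
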